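# Entropy Times Horizon: How Many Goals Invert the Bellman Equation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q$-values of a goal-conditioned agent can determine the dynamics of its environment. In a deterministic finite MDP one generic goal is enough. In $d$ continuous dimensions $2d+1$ goals are enough, provided the policy is fixed and its value function is analytic. Neither count involves the discount factor $\gamma$. We show that in chaotic environments the count grows linearly with the horizon, with slope twice the topological entropy $h$. For a smooth system under a fixed smooth policy, and for an optimal agent with stable dynamics driven by a smooth environment, the number $L^\star$ of randomly perturbed goals needed for an almost surely unique world model satisfies
$$\frac{2h}{\log(1/\gamma)}\;\le\;L^\star\;\le\;\frac{2h}{\log(1/\gamma)}+2d+1 .$$
Below half of the lower bound, exact $Q$-values almost surely admit uncountably many successors for some transitions. We also bound the count for optimal agents in every Lipschitz MDP, and prove a lower bound for chaos that depends on the actions. In a one-dimensional control problem with $\gamma=0.99$, the exact number of goals required is $138$.

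## 1 Introduction

Letcher et al. [1] showed that an agent trained on enough goals encodes a world model, which can be extracted by solving the Bellman equation for the transition kernel. For deterministic dynamics, the values of the goals act as coordinates for the successor state. Extraction is unambiguous when no other state has the same coordinates.

This suggests that the number of goals should be set by dimension, as in Whitney's embedding theorem. Indeed, [1] proves that $2d+1$ generic Gaussian goals suffice for an unconditional policy with a real-analytic value function. However, the value of a state depends on its whole future, and a more patient agent must summarise a longer future in the same few numbers. We therefore ask:

<p align="center"><i>Does a more far-sighted agent need more goals to encode the same one-step dynamics?</i></p>

For example, let the state be an angle. At each step it doubles, and the agent then rotates it by any whole number of degrees. The agent has almost complete control, and dimension suggests that three goals will do. Yet at $\gamma=0.99$, the exact optimal $Q$-values of $68$ generic goals leave uncountably many candidates for almost every successor. With $69$ goals almost every transition is identified, and almost sure uniqueness of the whole model takes exactly $138$. We explain these numbers with three contributions.

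**For sufficiency**, we introduce a *discounted dimension* $D$ and prove that more than $2D$ goals identify the dynamics of an optimal agent (Theorem 1). Its policy may depend on the goal and be discontinuous.

**For necessity**, we prove that any smooth part of the state that ignores the actions, and has entropy $h$, forces at least $2h/\log(1/\gamma)$ goals. In driven MDPs this is tight up to the additive term $2d+1$ (Theorem 2).

**For robustness**, we show that the count also grows without bound when the actions affect the whole state (Theorem 3), and for the unperturbed Gaussian goals of [1] (Proposition 1). Earlier work is discussed in Section 6, and proofs are in the appendices.

## 2 Background

**Deterministic MDPs.** The state space $\mathcal S\subset(-\pi,\pi)^d$ is compact and the action space $\mathcal A$ is compact metric. The successor function $P:\mathcal S\times\mathcal A\to\mathcal S$ is continuous, and $\Lambda$-Lipschitz in the state. We write $\mathcal S^+=P(\mathcal S\times\mathcal A)$ for the set of successors. For $\gamma\in(0,1)$, put
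$$\kappa=\log(1/\gamma),$$
so that $1/\kappa\sim1/(1-\gamma)$ is the effective horizon. Smooth means $C^\infty$.

A trajectory from $x$ has $x_0=x$ and $x_{t+1}=P(x_t,a_t)$. For a continuous reward $r$, define
$$m_r(x)=\max_{a_0,a_1,\dots}\sum_{t\ge0}\gamma^tr(x_t).$$
By compactness, the maximum is attained and is jointly continuous in $(r,x)$.

**Aliases.** Given $L$ goals with rewards $r_1,\dots,r_L$, let $M=(m_{r_1},\dots,m_{r_L})$. This is the Bellman family of [1] for the optimal goal-conditioned policy. It can be read off the agent, since $m_{r_l}=r_l+\gamma\max_aQ^\star_l(\cdot,a)$. A candidate successor function $\hat P$ satisfies the Bellman equation exactly when
$$M(\hat P(s,a))=Q^\star(s,a)=M(P(s,a))\qquad\text{for all }s,a.$$
We call $y\ne x$ an *alias* of $x$ if $M(y)=M(x)$. As in [1], $\exists!P(Q^\star)$ means that $P$ is the only solution. Equivalently, no point of $\mathcal S^+$ has an alias.

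**Perturbed goals.** We use a continuous version of the reward noise in [1]. Take $r_l=b_l+\xi_l$, where the $b_l$ are arbitrary Lipschitz base rewards and the $\xi_l$ are independent copies of
$$\xi(s)=\sigma\sum_{j\in\mathbb Z^d}(1+\|j\|)^{-p}\big(\alpha_j\cos\langle j,s\rangle+\alpha_j'\sin\langle j,s\rangle\big).$$
Here $\alpha_j,\alpha'_j$ are independent standard normals, $\sigma>0$, and $p>d+1$ is an integer. The series converges almost surely in $C^q$ for every integer $q<p-d$. The noise can thus be arbitrarily small and have any prescribed number of derivatives. None of our thresholds depends on $b_l$, $\sigma$ or $p$.

**Entropy.** For a continuous map $f$ of a compact set $Z\subset\mathbb R^k$, the Bowen ball $B_n(z,\varepsilon)$ consists of the $z'\in Z$ with $\|f^tz-f^tz'\|<\varepsilon$ for $0\le t\le n$. The topological entropy $h$ is the supremum over $\varepsilon$ of the exponential growth rate of the number of such balls needed to cover $Z$. By the variational principle, it is also the supremum of the entropies of the ergodic invariant measures [2].

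## 3 The Discounted Dimension

Two states have similar values if they stay close under every common sequence of actions. The metric
$$\rho(x,y)=\max_{a_0,a_1,\dots}\sum_{t\ge0}\gamma^t\|x_t-y_t\|$$
expresses this through the inequality
$$|m_r(x)-m_r(y)|\le\operatorname{Lip}(r)\,\rho(x,y).\tag{1}$$
The **discounted dimension** $D$ is the upper box dimension of $(\mathcal S,\rho)$.

To estimate it, suppose that for each $n$ we can cover $\mathcal S$ by $O(e^{\beta n})$ sets, within each of which
$$\gamma^t\|x_t-y_t\|=O(\gamma^n)\quad\text{uniformly over }t\le n\text{ and common action sequences.}\tag{2}$$
These sets have $\rho$-diameter $O(n\gamma^n)$, so $D\le\beta/\kappa$. Sets of Euclidean diameter $\max(\Lambda,1/\gamma)^{-n}$ satisfy (2), which gives
$$D\le d\max\{1,(\log\Lambda)/\kappa\}.$$

> **Theorem 1 (Optimal agents).** Fix any MDP as above and $L$ perturbed goals.
>
> (a) If $L>2D$, then almost surely $M$ is injective, and hence $\exists!P(Q^\star)$.
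>
> (b) If $L>D$ and $\nu$ is any probability measure on $\mathcal S$, then almost surely $\nu$-almost every state has no alias.

In particular, $2d+1$ goals suffice for an optimal agent whenever $\gamma\Lambda\le1$. Since $m_r$ is not linear in $r$, the usual transversality argument does not apply directly. We instead find a reward perturbation that separates two given states however the optimal policy responds.

## 4 Theoretical Results

The bound on $D$ grows as $\gamma\to1$. Our main results show that this growth is real, and identify its rate.

**Notation.** We write $L^\star$ for the least $L\ge1$ such that $\exists!P(Q^\star)$ holds almost surely for every choice of base rewards. The lower bounds below hold for each choice separately.

**Table 1.** Bounds on the number of goals.

| MDP | $L^\star$ is at least | $L^\star$ is at most | Source |
|---|---|---|---|
| Lipschitz, $\gamma\Lambda\le1$ | | $2d+1$ | Thm 1 |
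| Exogenous factor of entropy $h$ | $2h/\kappa$ | $2D+1$ | Thms 1, 2 |
| Driven, entropy $h$ | $2h/\kappa$ | $2h/\kappa+2d+1$ | Thm 2 |
| Jacobian at least $J$ | $\log(J/\lvert\mathcal A\rvert^2)/\kappa$ | $2D+1$ | Thms 1, 3 |

### 4.1 Exogenous Dynamics

An **exogenous factor** is a pair of smooth maps $\zeta:\mathbb R^d\to\mathbb R^k$ and $f:\mathbb R^k\to\mathbb R^k$ with
$$\zeta(P(s,a))=f(\zeta(s))\qquad\text{for all }s,a.$$
Its entropy $h$ is that of $f$ on $Z=\zeta(\mathcal S)$.

The MDP is **driven** if, in addition, $s=(z,u)$ with $\zeta(s)=z$, and $P(s,a)=(f(z),U(z,u,a))$ with
$$\|U(z,u,a)-U(z',u',a)\|\le C\|z-z'\|+\gamma^{-1}\|u-u'\|.$$
Here $u$ is the agent's body and $z$ its surroundings. Any smooth system run under a fixed smooth deterministic policy is a driven MDP, with one action and no $u$.

> **Theorem 2 (Entropy law).** Fix an MDP with an exogenous factor of entropy $h$, and $L$ perturbed goals.
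>
> (a) If the MDP is driven, then $D\le h/\kappa+d$. In particular, $\exists!P(Q^\star)$ holds almost surely when $L>2h/\kappa+2d$.
>
> (b) If $L<h/\kappa$, then $\exists!P(Q^\star)$ fails almost surely. More precisely, let $\nu$ be any probability measure on $\mathcal S$ such that $\zeta_*\nu$ is $f$-invariant and ergodic, with entropy greater than $L\kappa$. Almost surely, $\nu$-almost every state has uncountably many aliases. Each coordinate whose law under $\nu$ is atomless takes uncountably many values on these aliases.
>
> (c) If $L<2h/\kappa$, then $\exists!P(Q^\star)$ fails with positive probability.

No hyperbolicity or mixing is assumed. For a smooth closed-loop system, or a driven MDP whose body is non-expanding, the theorem gives
$$\lim_{\gamma\to1}(1-\gamma)L^\star=2h.$$
In this class, a bounded number of goals works at every horizon if and only if $h=0$, and then $2d+1$ goals work. The last sentence of (b) shows that the ambiguity spreads beyond the chaotic variables: it also hides the next position of the agent's own body.

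*Why these thresholds?* At precision $\gamma^n$, the values are sensitive to the next $n$ steps, and there are about $e^{nh}$ such futures. At the same precision, $L$ numbers can take about $e^{nL\kappa}$ values. Typical futures should therefore collide when $L\kappa<h$, and some pair should collide when $L\kappa<2h$.

This count is only a guide, because exact values have unlimited precision. In a closed-loop system, the $d$ rewards $b_l(s)=s_l-\gamma f(s)_l$ give $M(s)=s$ at any entropy. Part (b) shows that when $d<h/\kappa$, arbitrarily small noise destroys such a design.

### 4.2 Controlled Dynamics

An agent with enough control can remove the effect. If it may choose any state as its successor, then $m_r$ is $r$ plus a constant. The effect persists, however, when the dynamics expand sufficiently fast compared with the number of actions.

> **Theorem 3 (Controlled chaos).** Let $\mathcal S$ be a compact smooth submanifold without boundary, and let $\mathcal A$ be finite. Suppose that each $P(\cdot,a)$ is $C^1$, with Jacobian determinant at least $J>0$ in absolute value. Take $L<\log(J/|\mathcal A|^2)/\kappa$ perturbed goals. Then almost surely, for almost every $s$ and every $a$, the successor $P(s,a)$ has uncountably many aliases.

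Together with Theorem 1, this gives $L^\star=\Theta(1/(1-\gamma))$ whenever $J>|\mathcal A|^2$.

### 4.3 Gaussian Goals

The dependence on the horizon also appears without reward noise.

> **Proposition 1.** Let $\mathcal S=\mathbb C$, with one action and $P(z)=z^2$. Fix $L\ge1$ and $\sigma>0$, and let $r_l(z)=\exp(-|z-g_l|^2/2\sigma^2)$. For almost every $(g_1,\dots,g_L)\in\mathbb C^L$ there is $\gamma_0<1$ such that $\exists!P(Q^\star)$ fails for all $\gamma\in(\gamma_0,1)$.

Thus analyticity of the value function cannot be dropped from the $2d+1$ theorem of [1, Appendix D.4.3], even for polynomial dynamics.

## 5 Examples

**The lower bound is attained.** On the unit circle in $\mathbb C$, let $P(w,a)=aw^2$, where $a$ is an $N$-th root of unity. The introduction takes $N=360$. The map $\zeta(w)=w^N$ is an exogenous factor with $f(z)=z^2$, and arc length projects to an ergodic measure of entropy $h=\log2$.

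For $\gamma\ge1/2$, arcs of length $2^{-n}$ satisfy (2), so $D\le h/\kappa$. The thresholds of Theorems 1 and 2 therefore coincide. At $\gamma=0.99$ we have $h/\kappa\approx68.97$, so $L^\star=138$.

**The upper bound is attained.** For $P(s,a)=s$ on a cube, $h=0$ and $M=(r_1,\dots,r_L)/(1-\gamma)$. Some smooth map from the cube to $\mathbb R^{2d}$ has a transverse double point, which survives $C^1$-small changes. With zero base rewards, the noise lies that close to this map with positive probability. Hence $L^\star=2d+1$.

**Failure in Theorem 2(c) need not be almost sure.** Let $K\subset[0,1]$ be the Cantor set with base-$5$ digits $0$ and $4$, and let $f$ be the digit shift. Take $\gamma=1/3$ and $L=1$, so that $h/\kappa<L<2h/\kappa$. Let $b$ be the indicator of the right half of $K$.

If two orbits first occupy different halves at time $n$, then $|m_b(x)-m_b(y)|\ge3^{-n}/2$ and $\rho(x,y)\le3\cdot3^{-n}$. By linearity and (1), $M$ is injective whenever $\operatorname{Lip}(\xi)<1/6$. This event has positive probability.

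## 6 Related Work

**World models from agents.** The closest work is [1], which builds on the value equivalence principle [3]. For continuous deterministic MDPs it gives two finite counts: $2d+1$ for an unconditional policy with analytic values, and a number exponential in $d$ for narrow terminating goals. It gives no lower bound on the count. Adamczyk [4] recovers dynamics under a reverse Lipschitz assumption on the value function. Richens et al. [5] and Batra [6] study what policies reveal in finite MDPs.

**Rough value functions.** Chaos is known to limit the Hölder regularity of value functions [7, 8], and $\rho$ is a relative of the bisimulation metric [9]. For the doubling map, value functions are Weierstrass functions. Buczolich, Käenmäki and Szőke [10] construct bi-Hölder embeddings from finitely many of these, and show that an embedding with exponent $\alpha$ needs at least $1/\alpha$ coordinates. Our lower bounds rule out injectivity itself, and apply to general dynamics and optimal control. Related effects of slow forgetting appear in filtered chaotic signals [11] and fat solenoidal attractors [12].

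**Embedding theorems.** Twice the dimension for all points, and the dimension for almost all points, is the familiar pattern for delay embeddings [13, 14]. Theorem 1 follows that pattern for a nonlinear dependence on the observable. Embeddings by linear reservoirs [15] concern discounted sums over the past, in the regime where these sums are differentiable.

**Techniques.** Lemma 5 is the Marstrand–Kaufman energy method [16]. Varying one random weight inside an optimisation problem comes from the isolation lemma [17], and we also use potential-based shaping [18]. Lemma 2 is a consequence of Yomdin's theory [19, 20], which Dong and Qiao [21] use similarly to bound neutralized entropy. The proof of Proposition 1 is in the spirit of blenders [22].

## 7 Conclusion

We showed that the number of goals needed to encode one-step dynamics depends on how far ahead the agent looks. In driven MDPs it is twice the entropy times the horizon, up to the dimension term already present in [1].

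**Limitations.** Our results concern exact values and non-terminating goals. Termination matters, since the terminating construction of [1] uses a number of goals that does not depend on the dynamics. As in [1], uniqueness is among all successor functions. A decoder restricted to continuous or smooth models has additional information, and our lower bounds do not apply to it. Finally, the constant in Theorem 3 does not match our upper bound.

**Future Work.** It remains to find the notion of entropy that gives the exact slope for a general controlled system.

## A Proofs of the Upper Bounds

Constants $C$ may change from line to line, but never depend on $n$, $\varepsilon$ or the states considered. We first record the property of the noise on which all three theorems rest.

**Lemma 1.** Let $\phi$ be smooth on $\mathbb R^d$ and not identically zero on $\mathcal S$. On $\mathcal S$, a perturbed reward can be written as $r=r^\perp+\tau\phi$, where $\tau$ is a nondegenerate normal variable independent of $r^\perp$. Its density is at most $C\|\phi\|_{C^p([-\pi,\pi]^d)}$, with $C$ independent of $\phi$. In particular, adding a multiple of $\phi$ to $r$ preserves the null sets of its law.

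*Proof.* Multiply $\phi$ by a fixed cutoff that equals $1$ on $\mathcal S$ and is supported in $(-\pi,\pi)^d$. Expand the product in the weighted trigonometric functions defining $\xi$. By Parseval's identity, the coefficient vector $c$ satisfies $0<\|c\|_2\le C\|\phi\|_{C^p}$.

Let $\boldsymbol\alpha$ be the vector of normal coefficients of $\xi$. Then $\tau=\langle\boldsymbol\alpha,c\rangle/\|c\|_2^2$ has variance $\|c\|_2^{-2}$ and is independent of $\boldsymbol\alpha-\tau c$. ∎

### A.1 Proof of Theorem 1

**(i) Witnesses.** For each ball with rational centre and radius, fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on the ball and vanishes outside its double. Let $x\ne y$. Call $\phi$ a *witness* for $(r,x,y)$ if $\phi(x)=1$ and some $r$-optimal trajectory from $y$ satisfies
$$\sum_{t<T}\gamma^t\phi(y_t)\le\frac{1-\gamma}2,\qquad\text{where }T=\inf\{t:y_t=x\}\in[1,\infty].$$
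A witness always exists. Indeed, fix an optimal trajectory and let the ball shrink to $x$. Every term with $t<T$ tends to zero, so the sum does too, by dominated convergence.

**(ii) A witness breaks a tie.** Suppose that $m_r(x)=m_r(y)$ and $\phi$ is a witness. For $\theta>0$, put $r'=r-\theta\phi$ and $\Delta=m_r-m_{r'}$. Every trajectory from $x$ loses at least $\theta$, so $\Delta(x)\ge\theta$.

From $y$, follow the witnessing trajectory until time $T$ and then act optimally for $r'$. With the convention $\gamma^\infty=0$, this gives
$$\Delta(y)\le\tfrac{1-\gamma}2\theta+\gamma^T\Delta(x)\le\tfrac{1-\gamma}2\theta+\gamma\Delta(x).$$
Therefore
$$m_{r'}(y)-m_{r'}(x)=\Delta(x)-\Delta(y)\ge\tfrac{1-\gamma}2\theta.\tag{3}$$

**(iii) Ties are rare.** Fix $\phi_1,\dots,\phi_L$. Let $E$ be the event that some $x\ne y$ have $M(x)=M(y)$, with $\phi_l$ a witness for $(r_l,x,y)$ for every $l$. This event is a projection of a Borel set, so it is universally measurable. There are countably many such events, and it suffices to show that each is null.

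Write $r_l=r_l^\perp+\tau_l\phi_l$ by Lemma 1, and condition on all $r_l^\perp$. Restrict $\tau=(\tau_l)$ to a bounded cube, on which the rewards have a common Lipschitz constant.

Suppose that $\tau$ and $\tau'$ realise $E$, with pairs $(x,y)$ and $(x',y')$. If $\tau_l>\tau'_l$, apply (3) with $r'=r_l^\perp+\tau_l'\phi_l$. Since $m_{r'}(x')=m_{r'}(y')$, inequality (1) bounds the left side of (3) by $C(\rho(x,x')+\rho(y,y'))$. The case $\tau_l<\tau_l'$ is symmetric, so
$$\|\tau-\tau'\|_\infty\le C\big(\rho(x,x')+\rho(y,y')\big).$$

Choose $D'$ with $2D<2D'<L$. Cover $\mathcal S^2$ by $O(\varepsilon^{-2D'})$ products of sets of $\rho$-diameter at most $\varepsilon$. Each product accounts for a set of $\tau$ of diameter $O(\varepsilon)$. The total volume is $O(\varepsilon^{L-2D'})$, which tends to zero. This proves (a).

For (b), fix $x$. Only $y$ now varies, so $O(\varepsilon^{-D'})$ sets suffice, and $x$ almost surely has no alias when $L>D$. Fubini's theorem completes the proof. ∎

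### A.2 Proof of Theorem 2(a)

Fix an integer $q\ge1$. A *chart* is a $C^q$ map $[0,1]^k\to\mathbb R^k$ whose derivatives of orders $1,\dots,q$ have norm at most $1$. We use the following result.

**Yomdin–Gromov reparametrisation [19; 20, §3].** There is $C_0=C_0(q,k)$ with the following property. Let $\omega$ be a chart, let $B$ be a unit ball, and let $g:\mathbb R^k\to\mathbb R^k$ have derivatives of orders $1,\dots,q$ bounded by $K\ge1$. Then $(g\circ\omega)^{-1}(B)$ is covered by the images of at most $C_0K^{k/q}$ charts $\psi:[0,1]^k\to[0,1]^k$ for which $g\circ\omega\circ\psi$ is a chart.

**Lemma 2.** Fix $\beta>0$. For all $n$ and $\varepsilon\in(0,1]$, the set $Z$ is covered by $C\varepsilon^{-k}e^{n(h+2\beta)}$ sets within which $\|f^tz-f^tz'\|\le\varepsilon$ for $t\le n$.

*Proof.* Cut $f$ off away from $Z$ so that each of its derivatives is bounded, and let $K\ge2$ bound $\|Df\|$. Choose $q$ and then $T$ so that $C_0K^{Tk/q}\le e^{\beta T}$. Choose $\eta\in(0,1)$ so that $\eta^{j-1}\|D^jf^T\|_\infty\le K^T$ for $1\le j\le q$.

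Cover $Z$ by $Ce^{n(h+\beta)}$ Bowen balls $B_n(z,\eta/2)$, and fix one of them. The maps
$$g_i(v)=\eta^{-1}\big(f^T(f^{iT}z+\eta v)-f^{(i+1)T}z\big)$$
have derivatives of orders $1,\dots,q$ bounded by $K^T$. If $z+\eta v$ is in the Bowen ball, then $v\in[-\frac12,\frac12]^k$, which is the image of a chart. Moreover, $g_{i-1}\circ\dots\circ g_0(v)$ lies in the unit ball for all $i\le n/T$.

Apply reparametrisation $\lfloor n/T\rfloor$ times. This covers these $v$ by the images of at most $e^{\beta n}$ maps $\omega$ on $[0,1]^k$ such that $g_{i-1}\circ\dots\circ g_0\circ\omega$ is $1$-Lipschitz for $0\le i\le n/T$. Cutting each cube into $C\varepsilon^{-k}$ pieces of diameter at most $\varepsilon K^{-T}$ gives the cover. ∎

Now take $\varepsilon=\gamma^n$, and split the range of $u$ into $C\gamma^{-n(d-k)}$ sets of diameter at most $\gamma^n$. Two states in the same product set, given the same actions, satisfy
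$$\gamma^{t+1}\|u_{t+1}-u'_{t+1}\|\le\gamma^t\|u_t-u'_t\|+C\gamma^{t+1}\gamma^n\qquad(t<n).$$
Summing over $t$ gives (2). There are $Ce^{n(h+2\beta+d\kappa)}$ product sets, so letting $\beta\to0$ yields $D\le h/\kappa+d$. Theorem 1 gives the remaining claim. ∎

## B Proofs of the Lower Bounds

### B.1 Escaping Trajectories

The plan is as follows. If one trajectory visits a place that another avoids, the noise there separates their values (Lemma 3). Few trajectories fail to do this (Lemma 4). The values are then spread so evenly that their level sets must be large (Lemma 5).

In this subsection $\zeta:\mathbb R^d\to\mathbb R^k$ is any smooth map and $Z=\zeta(\mathcal S)$. Fix $n_0$ with $4\gamma^{n_0}\le1-\gamma$. For a small $\delta>0$, to be chosen later, put
$$\eta_n=e^{-2\delta n},\qquad\kappa'=\kappa+2\delta(k+p).$$

Let $X$ and $Y$ be lists of at most two states. We say that $Y$ **$n$-escapes** $X$ if the following holds for every choice of one trajectory from each entry. Some trajectory $(y_t)$ from $Y$ has a time $t\le n$ at which
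$$\|\zeta(y_t)-\zeta(x_s)\|\ge\eta_n$$
for all chosen trajectories $(x_s)$ from $X$ and all $s\le n+n_0$. This is a closed condition on the states.

**Lemma 3 (Anti-concentration of optimal values).** If $Y$ $n$-escapes $X$, then for every $\varepsilon>0$,
$$\mathbb P\Big(\Big\|\sum_{y\in Y}M(y)-\sum_{x\in X}M(x)\Big\|_\infty\le\varepsilon\Big)\le Ce^{nL\kappa'}\varepsilon^L.$$

*Proof.* By independence it suffices to treat one goal. Write $\eta=\eta_n$ and $F(r)=\sum_Ym_r(y)-\sum_Xm_r(x)$.

Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals $1$ for $\|v\|\le1/4$ and $0$ for $\|v\|\ge1/2$. Consider the functions $\phi=\chi((\zeta-c)/\eta)$, where $c$ runs over an $\eta/4$-net of $Z$ of size at most $C\eta^{-k}$. Each has $C^p$ norm at most $C\eta^{-p}$.

Let $E_\phi$ be the closed set of rewards $r$ for which some choice of $r$-optimal trajectories satisfies
$$\sum_Y\sum_t\gamma^t\phi(y_t)\ge\gamma^n,\qquad\sum_X\sum_t\gamma^t\phi(x_t)\le\gamma^n/2.$$
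Every $r$ belongs to some $E_\phi$. To see this, choose optimal trajectories and take $c$ within $\eta/4$ of the escaping point. Then $\phi$ equals $1$ at that point, and vanishes on the trajectories from $X$ through time $n+n_0$. Their tails contribute at most $2\gamma^{n+n_0}/(1-\gamma)\le\gamma^n/2$.

Now suppose that $r$ and $r+\theta\phi$ both lie in $E_\phi$, with $\theta>0$. The trajectories chosen for $r$ show that $\sum_Ym$ increases by at least $\theta\gamma^n$. Those chosen for $r+\theta\phi$ show that $\sum_Xm$ increases by at most $\theta\gamma^n/2$. Hence
$$F(r+\theta\phi)-F(r)\ge\theta\gamma^n/2.$$
On each line $r^\perp+\tau\phi$, the set $E_\phi\cap\{|F|\le\varepsilon\}$ therefore has diameter at most $4\varepsilon\gamma^{-n}$ in $\tau$. By Lemma 1, its probability is at most $C\varepsilon\gamma^{-n}\eta^{-p}$. Summing over $\phi$ gives $C\varepsilon e^{n\kappa'}$. ∎

**Lemma 4 (Checkpoints).** Let $f_0,f_1,\dots$ be $K$-Lipschitz self-maps of $Z$, with $K\ge2$, and write $z_0=z$, $z_{t+1}=f_t(z_t)$. Let $W\subset Z$ have at most $3n$ points. Then the set
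$$\{z:\operatorname{dist}(z_t,W)<\eta_n\text{ for all }t\le n\}$$
is covered by at most $(3n)^{1+(\log K)/\delta}$ Borel *cells*, within each of which $\|z_t-z_t'\|\le2e^{-\delta n}$ for $t\le n$.

*Proof.* Let $\ell=\lceil\delta n/\log K\rceil$. A cell prescribes, for each multiple $t\le n$ of $\ell$, a point of $W$ within $\eta_n$ of $z_t$. There are at most $1+(\log K)/\delta$ such times. At these times, two orbits from one cell are within $2\eta_n$. Over the following $\ell-1$ steps their distance grows by a factor of at most $K^{\ell-1}\le e^{\delta n}$. ∎

**Lemma 5 (Energy method).** Let $\lambda$ be a finite Borel measure on a compact metric space $\Omega$, let $F:\Omega\to\mathbb R^L$ be a random continuous map, and let $0<\alpha<\beta$. Suppose that for all large $n$ there is a Borel set $E_n\subset\Omega^2$ with $(\lambda\otimes\lambda)(\Omega^2\setminus E_n)\le e^{-\beta n}$ and
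$$\mathbb P\big(\|F(w)-F(w')\|_\infty\le\varepsilon\big)\le Ce^{\alpha n}\varepsilon^L\qquad\text{for }(w,w')\in E_n,\ \varepsilon>0.$$
Then $F_*\lambda$ is almost surely absolutely continuous. Moreover, let $\psi$ be a Borel map from $\Omega$ to a Euclidean space, with $\psi_*\lambda$ atomless. Almost surely, for $\lambda$-almost every $w$, the map $\psi$ takes uncountably many values on $F^{-1}(F(w))$.

*Proof.* Put $\mathcal K(w,w')=Ce^{\alpha n}$, where $n$ is least with $(w,w')\in E_n$. Since $\alpha<\beta$, this function is defined almost everywhere and integrable.

For a Borel set $B\subset\Omega$, consider
$$\varepsilon^{-L}\sum_I\lambda(B\cap F^{-1}I)^2,$$
where $I$ runs over dyadic cubes of side $\varepsilon$. Its expectation is at most $\iint_{B^2}\mathcal K$. It is the squared $L^2$ norm of the dyadic average of $F_*(\lambda|_B)$, and increases under refinement. By monotone convergence and $L^2$ martingale convergence, this measure almost surely has a density $p_B$, with
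$$\mathbb E\|p_B\|_2^2\le\iint_{B^2}\mathcal K\,d\lambda\,d\lambda.$$
Taking $B=\Omega$ proves the first claim.

Let $\lambda_v$ be the conditional probability measure of $\lambda$ on $F^{-1}(v)$, so that $p_B(v)=p_\Omega(v)\lambda_v(B)$ almost everywhere. Sum the last inequality over the preimages $B$ under $\psi$ of the dyadic cubes of one generation, and let their size tend to zero. The right side tends to zero by dominated convergence, because $\{\psi(w)=\psi(w')\}$ is null. Fatou's lemma now gives, almost surely,
$$\int p_\Omega(v)^2\sum_c\lambda_v(\psi=c)^2\,dv=0.$$
So $\psi_*\lambda_v$ is atomless for $F_*\lambda$-almost every $v$, which proves the second claim. ∎

### B.2 Proof of Theorem 2(b)

Let $\mu=\zeta_*\nu$ be ergodic with entropy $h_\mu$, and let $0<H<h_\mu$. The Brin–Katok theorem [23] states that, for $\mu$-almost every $z$,
$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}-\tfrac1n\log\mu(B_n(z,\varepsilon))=h_\mu.$$
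Hence the sets
$$G_j=\{z:\mu(B_n(z,1/j))\le e^{-nH}\text{ for all }n\ge j\}$$
increase to a set of full measure.

Since the factor is exogenous, escaping depends only on $f$-orbits. Fix $j$ and $x$, and apply Lemma 4 with $W=\{f^s\zeta(x):s\le n+n_0\}$. For large $n$, a cell meeting $G_j$ lies in a Bowen ball $B_n(z,1/j)$ with $z\in G_j$. Thus, for large $n$ and uniformly in $x$,
$$\nu\{y:\zeta(y)\in G_j,\ y\text{ does not }n\text{-escape }x\}\le n^Ce^{-nH}.\tag{4}$$

If $h_\mu>L\kappa$, choose $H$ and $\delta$ with $L\kappa'<H<h_\mu$. By Lemma 3 and (4), Lemma 5 applies to $F=M$ and the restriction of $\nu$ to $\zeta^{-1}G_j$. Take $\psi$ to be any coordinate with atomless law, or $\psi=\zeta$. The latter is allowed because an ergodic measure of positive entropy is atomless. Letting $j\to\infty$ proves the claims about aliases.

Finally, if $L\kappa<h$, the variational principle provides such a $\mu$. It is carried by $f(Z)=\zeta(\mathcal S^+)$, so it lifts to a measure $\nu$ on the compact set $\mathcal S^+$. Hence almost surely some successor has an alias. ∎

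### B.3 Proof of Theorem 2(c)

Choose an ergodic $\mu$, together with $H$ and $\delta$, so that $L\kappa'<2H<2h_\mu$. Lift $\mu$ to a measure $\nu$ on $\mathcal S^+$. Fix $j$ with $\mu(G_j)>0$, and let $K\ge2$ be a Lipschitz constant for $f$ on $Z$. Estimate (4) remains valid, as it used only $H<h_\mu$.

**(i) Independent orbits stay apart.** We claim that for $\mu\otimes\mu$-almost every $(z,z')$ and all large $n$,
$$\|f^tz-f^sz'\|\ge\eta_n\qquad\text{for all }t,s\le2n.\tag{5}$$

Put $\ell=\lfloor\delta n/(2\log K)\rfloor$. By Birkhoff's theorem, almost every orbit visits $G_j$ with asymptotic frequency $\mu(G_j)>0$. Fix such a $z$. For large $n$, every $t\le2n$ then has an $i\le\ell$ with $f^{t+i}z\in G_j$.

If (5) fails at $(t,s)$, the two orbits remain within $e^{-\delta n}<1/j$ for $2\ell$ further steps. Therefore
$$f^{s+i}z'\in B_\ell(f^{t+i}z,1/j).$$
By invariance, the set of $z'$ for which (5) fails has measure at most $(2n+1)^2e^{-H\ell}$. The Borel–Cantelli lemma proves the claim.

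**(ii) Value differences fill positive volume.** Since $\mu$ is atomless, there are disjoint closed balls $O_1,O_2\subset\mathbb R^k$ that each meet $G_j$ in positive measure. Set
$$\mathcal S_i=\mathcal S^+\cap\zeta^{-1}O_i,\qquad\Omega=\mathcal S_1\times\mathcal S_2,\qquad F(x,y)=M(x)-M(y).$$
Let $\Omega_0\subset\Omega$ consist of the pairs whose images under $\zeta$ lie in $G_j$ and satisfy (5) for all $n\ge n_1$. For large $n_1\ge n_0$, the restriction $\lambda$ of $\nu\otimes\nu$ to $\Omega_0$ is nonzero.

For $(x,y)$ and $(x',y')$ in $\Omega_0$, write
$$F(x',y')-F(x,y)=\big[M(x')+M(y)\big]-\big[M(x)+M(y')\big].$$
Let $n\ge n_1$. If $x'$ $n$-escapes $x$, then the list $(x',y)$ $n$-escapes $(x,y')$, because (5) keeps the orbit of $x'$ away from that of $y'$. Likewise, if $y'$ $n$-escapes $y$, then $(x,y')$ $n$-escapes $(x',y)$. Lemma 3 applies in either case.

By (4), the pairs for which neither case holds have $\lambda\otimes\lambda$-measure at most $n^{2C}e^{-2nH}$. Since $L\kappa'<2H$, Lemma 5 shows that the compact set $F(\Omega)$ almost surely has positive volume. By Fubini's theorem, there is a deterministic $v\in\mathbb R^L$ with
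$$\mathbb P(v\in F(\Omega))>0.$$

**(iii) Shaping moves $v$ to zero.** Choose a smooth $\chi$ equal to $1$ on $O_1$ and $0$ on $O_2$, and put
$$\phi=\chi\circ\zeta-\gamma\,\chi\circ f\circ\zeta.$$
Along every trajectory, $\sum_t\gamma^t\phi(x_t)=\chi(\zeta(x_0))$. Replacing each $r_l$ by $r_l-v_l\phi$ therefore replaces $F$ by $F-v$. By Lemma 1 this change preserves null sets, so $\mathbb P(0\in F(\Omega))>0$. On that event, a successor in $\mathcal S_1$ has an alias in $\mathcal S_2$. ∎

### B.4 Proof of Theorem 3

Let $\zeta$ be the identity and $\nu$ the normalised volume. Choose $\delta$ with $L\kappa'<\log(J/|\mathcal A|^2)$. By the inverse function theorem and compactness, each $P(\cdot,a)$ is injective on sets of diameter less than some $\varepsilon_0>0$.

Fix $x$. If $y$ does not $n$-escape $x$, this is shown by an action word of length $n+n_0$ for $x$ and one of length $n$ for $y$. For each of the $|\mathcal A|^{2n+n_0}$ pairs of words, Lemma 4 covers the corresponding $y$ by $n^C$ cells.

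For large $n$, all intermediate images of a cell have diameter less than $\varepsilon_0$. The $n$-step map is then injective on the cell, and change of variables bounds the volume of the cell by $J^{-n}$. Hence
$$\nu\{y:y\text{ does not }n\text{-escape }x\}\le Cn^C\big(|\mathcal A|^2/J\big)^n.$$

Lemmas 3 and 5, with $F=M$ and $\psi$ the identity, show that almost surely almost every state has uncountably many aliases. Each $P(\cdot,a)$ is a local diffeomorphism, so the preimage of the exceptional null set is null. ∎

## C Proof of Proposition 1

Identify the unit circle with $\mathbb R/\mathbb Z$, where the dynamics are $x\mapsto2x$ and every point is a successor. On the circle, $r=(r_1,\dots,r_L)$ is $K$-Lipschitz for some $K$. We build two aliased points one block of binary digits at a time.

**(i) Periodic averages span.** Fix $L+1$ distinct periodic orbits, and let $\bar r_0,\dots,\bar r_L\in\mathbb R^L$ be the averages of $r$ over them. The $l$-th entry of $\bar r_i-\bar r_0$ is $\Phi_i(g_l)$ for a real-analytic function $\Phi_i$.

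Gaussians with distinct centres are linearly independent, so $\Phi_1,\dots,\Phi_L$ are too. Thus $\det[\Phi_i(g_l)]$ is a nonzero analytic function of the goals, and vanishes only on a null set. Fix goals outside that set.

The differences $\bar r_i-\bar r_j$ then form a symmetric spanning set. So there is $c>0$ such that each $e\in\mathbb R^L$ admits $i,j$ with $\langle e,\bar r_i-\bar r_j\rangle\le-c\|e\|$. Let $B=\max\|\bar r_i-\bar r_j\|$ and fix $R>\max(B,B^2/c)$. For $\|e\|\le R$, this choice and convexity give
$$\|e+\bar r_i-\bar r_j\|^2\le\|e\|^2-2c\|e\|+B^2\le\max(B^2,\,R^2-2cR+B^2)<R^2.\tag{6}$$

**(ii) Appending a block.** For a binary word $w$ of length $n$, let $[w]$ be the number $0.w$, and put $\Sigma(w)=\sum_{t<n}\gamma^tr(2^t[w])$. For $\gamma\ge3/4$ and any word $v$,
$$\|\Sigma(wv)-\Sigma(w)-\gamma^n\Sigma(v)\|\le K\sum_{t<n}\gamma^t2^{t-n}\le2K\gamma^n.$$
Let $v_i$ be the first $N$ digits of a point on the $i$-th periodic orbit. At $\gamma=1$ we have $\Sigma(v_i)=N\bar r_i+O(1)$, uniformly in $N$.

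For words $w,w'$ of length $n$, define $e=(\Sigma(w)-\Sigma(w'))/(N\gamma^n)$. Appending $v_i$ to $w$ and $v_j$ to $w'$ replaces $e$ by
$$\gamma^{-N}\big(e+\bar r_i-\bar r_j+\text{error}\big).$$
Take $N$ large and then $\gamma$ sufficiently close to $1$. The error is then uniformly as small as we wish, and $\gamma^{-N}$ is as close to $1$ as we wish. By (6), we can always choose $i,j$ so that $\|e\|\le R$ is preserved.

**(iii) Passing to the limit.** Start from $w=00$ and $w'=10$, for which $\|e\|\le R$ when $N$ is large, and append blocks forever. The words converge to distinct points $x\in[0,1/4]$ and $x'\in[1/2,3/4]$. By dominated convergence,
$$M(x)-M(x')=\lim\big(\Sigma(w)-\Sigma(w')\big)=0,$$
since $\|\Sigma(w)-\Sigma(w')\|\le RN\gamma^n$ at length $n$. ∎
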